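# Exact Posterior Sampling with a Cosine Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

The cosine learning rate schedule is asymmetric in time, so the deferred Metropolis–Hastings test of Garriga-Alonso and Fortuin (2021) always rejects it. We ask what happens when it is joined to its own mirror image. We prove an exact identity for the resulting energy error: apart from an exponentially small term, it is an integral of the third derivative of the potential. For a regular posterior with $d$ parameters and $D\ge d$ observations, $O((d^2/D)^{1/4}+\log d)$ gradient evaluations per trajectory then give a constant acceptance probability. Leapfrog needs $d^{1/4}$, however large $D$ is. We also prove that no schedule with nonnegative steps has a better exponent.

## 1 Introduction

Hamiltonian Monte Carlo (HMC) removes its discretisation error with a Metropolis–Hastings (MH) test. In high dimension this test forces small steps: a leapfrog trajectory of fixed duration needs order $d^{1/4}$ gradient evaluations to be accepted (Beskos et al., 2013). The same power appears in the mixing bounds for Gaussians (Apers et al., 2022) and for smooth log-concave targets (Chen and Gatmiry, 2023; Zhang et al., 2026). More data does not help. It brings the posterior closer to a Gaussian, but leapfrog pays $d^{1/4}$ on Gaussians too.

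In Bayesian deep learning the step size is rarely constant, and a common choice is the cosine schedule (Loshchilov and Hutter, 2017; Zhang et al., 2019). Garriga-Alonso and Fortuin (2021) extended the deferred MH test of Zhang et al. (2020) to steps that vary symmetrically in time. They observed that this excludes the cosine schedule. Running the schedule up and then down restores the symmetry. What is the acceptance probability then?

We find that the mirrored schedule is accepted far more easily than constant steps, provided it is advanced after every half-step. Specifically:

- We give an exact formula for its energy error on any $C^3$ potential. The order-$h^2$ error that leapfrog incurs from the Hessian is absent (Sec. 3).
- For regular posteriors, we reduce the cost of an accepted trajectory from $d^{1/4}$ to $(d^2/D)^{1/4}+\log d$, and we prove a corresponding mixing time. For a Gaussian prior with a fixed number of smooth nonlinear observations, the cost is $O(\log d)$ (Sec. 4).
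- We show that every symmetric schedule with nonnegative steps needs $(d^2/D)^{1/4-o(1)}$ gradient evaluations on some regular posterior (Sec. 5).

The method changes only the lengths of the leapfrog half-steps. It uses no Hessians and no Gaussian approximation of the target.

## 2 Background: schedules and acceptance probabilities

The target is $\pi\propto e^{-U}$ on $\mathbb R^d$. We take unit mass and temperature, so the state $s=(\theta,m)$ has Boltzmann distribution $\bar P\propto e^{-H}$ with $H=U(\theta)+|m|^2/2$. Matrices and tensors carry the operator norm. Unless stated otherwise, $C$ and $c$ are positive universal constants.

A *schedule* is a list $h_1,\dots,h_n$ with $n=2N+1\ge3$. Its $k$-th stage is

$$
m\leftarrow m-h_k\nabla U(\theta)\quad(k\text{ odd, a kick}),\qquad
\theta\leftarrow\theta+h_km\quad(k\text{ even, a drift}).
$$

One pass through the schedule is a *window*, and it uses $N+1$ gradients. The schedule has *duration* $\tau$ if the kick lengths and the drift lengths each sum to $\tau$. It is *symmetric* if $h_k=h_{n+1-k}$.

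A symmetric window preserves volume and is time-reversible. The MH test therefore accepts it with probability $\min(1,e^{-\Delta})$, where $\Delta=H(s_{\rm out})-H(s_{\rm in})$. By *acceptance probability* we mean the average of this quantity over $s_{\rm in}\sim\bar P$.

The *mirrored cosine schedule* is

$$
h_k=\eta c_k,\qquad c_k=2\sin\frac{(2k-1)\pi}{2n},\qquad \eta=\tau\sin\frac{\pi}{2n}.\tag{1}
$$

It is symmetric. It has duration $\tau$, because $\sum_kc_k=2/\sin(\pi/2n)$ and $\sum_k(-1)^kc_k=0$. The learning rate is proportional to the squared step size, so $j$ stages from the middle it is proportional to $1+\cos(2\pi j/n)$. This is the usual cosine schedule, reflected about its peak. For $N=1$, (1) is a single leapfrog step.

## 3 The mirrored cosine schedule only pays for third derivatives

Along a window, write $y=\eta\nabla U(\theta)$ and $X=\eta^2\nabla^2U(\theta)$. Let $t\in[0,\tau]$ be the elapsed drift time. A star marks values halfway through the middle stage $N+1$.

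**Theorem 1.** *For every $U\in C^3$ and every starting point, the schedule (1) has energy error*

$$
\Delta=2(-1)^{N+1}m_*^\top X_*^Ny_*\;+\;\eta^2\int_0^\tau\sum_{i,j\ge0}\ \sum_{u,v\in\{m,y\}}a^{uv}_{ij}(t)\,\nabla^3U(\theta)\big[m,X^iu,X^jv\big]\,dt.\tag{2}
$$

*The sum is finite. The coefficients satisfy $|a^{uv}_{ij}(t)|\le5$, and they do not depend on $U$ or on the starting point.*

**Proof.** We build a modified energy that changes along with the schedule. For real polynomials $\alpha,\beta,\delta$ in a variable $\lambda$, let

$$
F(\theta,m)=U(\theta)+\tfrac12m^\top\alpha(X)m+m^\top\beta(X)y+\tfrac12y^\top\delta(X)y .
$$

We start from $(\alpha,\beta,\delta)=(1,0,0)$, so that $F=H$.

A kick of length $\eta\xi$ replaces $m$ by $m-\xi y$ and fixes $X$ and $y$. The value of $F$ is unchanged if we update

$$
\alpha'=\alpha,\qquad\beta'=\beta+\xi\alpha,\qquad\delta'=\delta+\xi(\beta+\beta').\tag{3}
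$$

After drifting for a time $\eta\xi$, we update

$$
\delta'=\delta,\qquad\beta'=\beta-\xi(1+\lambda\delta),\qquad\alpha'=\alpha-\lambda\xi(\beta+\beta').\tag{4}
$$

Let a dot denote $d/d\xi$ during a drift. Then $\dot U=y^\top m$ and $\dot y=Xm$, while (4) gives $\dot\beta=-(1+\lambda\delta)$ and $\dot\alpha=-2\lambda\beta$. These contributions to $\dot F$ cancel. What remains comes from $\dot X=\eta^3\nabla^3U[m,\cdot,\cdot]$, through the product rule

$$
u^\top\frac{d(X^{l+1})}{d\xi}\,v=\eta^3\sum_{i+j=l}\nabla^3U[m,X^iu,X^jv].
$$

Since $dt=\eta\,d\xi$, the change in $F$ is an integral of the form in (2). Its coefficients are those of $\alpha/2$, $\beta$ and $\delta/2$.

To bound them, set $P_{-1}=P_0=1$ and $r_0=0$, and define for $1\le k\le N$

$$
r_k+r_{k-1}=c_kP_{k-1},\qquad P_k-P_{k-2}=\lambda c_k(r_k-r_{k-1}).\tag{5}
$$

By induction on (3) and (4), after stage $k$ the triple $(\alpha,\,1+\lambda\delta,\,\beta)$ equals $(P_{k-1},P_k,r_k)$ for odd $k$, and $(P_k,P_{k-1},-r_k)$ for even $k$. In Appendix A we solve (5) and prove:

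$$
\text{the coefficients of }P_k\text{ lie in }[0,1],\quad\text{those of }r_k\text{ lie in }[0,2],\quad\text{and } P_N-r_N=\lambda^N.\tag{6}
$$

As $c_{N+1}=2$, half of the middle stage has $\xi=1$. For either parity of $N$ this gives

$$
\beta_*=(-1)^N(P_N-r_N)=(-\lambda)^N.
$$

During a drift, $\beta$ interpolates linearly between its end values. Its coefficients are therefore at most $2$ in absolute value throughout the first half of the window. Those of $\delta$ are at most $1$, and by (4) those of $\alpha$ are at most $1+2\cdot4=9$.

We have shown that $F_*(\theta_*,m_*)-H(s_{\rm in})$ is an integral of the stated form over the first half. By symmetry, the schedule started from $(\theta_{\rm out},-m_{\rm out})$ retraces the second half and reaches $(\theta_*,-m_*)$. So $F_*(\theta_*,-m_*)-H(s_{\rm out})$ is such an integral over the second half. Subtracting the two, and using

$$
F_*(\theta_*,-m_*)-F_*(\theta_*,m_*)=-2m_*^\top\beta_*(X_*)y_*,
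$$

we obtain (2). ∎

For quadratic $U$ the integral vanishes, and this special case is classical in another language. Kicks and drifts then obey the equations of a ladder of capacitors and inductors, and the $c_k$ are the element values of the Butterworth filter (Butterworth, 1930; Weinberg and Slepian, 1960). Long splittings of very high accuracy for linear problems have also been found numerically (Blanes et al., 2015). What Theorem 1 adds is that the cancellation survives a varying Hessian, with constants independent of $N$.

## 4 Posteriors need far fewer than $d^{1/4}$ steps

With $D$ observations, the rescaled negative log-posterior has the form $U(\theta)=D\,\bar U(\theta/\sqrt D)$. If $\bar U$ has dimension-free derivative bounds, each further derivative of $U$ gains a factor $D^{-1/2}$. Accordingly, for $D\ge d$ we define the class $\mathcal U(\kappa,D)$ of *regular posteriors*. It consists of the $U\in C^4$ that satisfy, everywhere,

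$$
\kappa^{-1}I\preceq\nabla^2U\preceq I,\qquad\|\nabla^3U\|\le D^{-1/2},\qquad\|\nabla^4U\|\le D^{-1}.
$$

We write $\|\cdot\|_p$ for the $L^p(\bar P)$ norm.

**Theorem 2.** *Let $U\in\mathcal U(\kappa,D)$, use the schedule (1) with $\tau\le1$, and put*

$$
\rho=\frac{\sqrt{\kappa}\,d}{\sqrt D\,N^2}+\frac d{4^{N}} .
$$

*The acceptance probability is at least $1-C\rho$. If $\rho\le c$, then $\|\Delta\|_p\le Cp^2\rho$ for all $p\ge2$. In particular, any fixed acceptance probability below one is reached with*

$$
N=O\big((\kappa d^2/D)^{1/4}+\log (2d)\big).
$$

**Proof.** We bound the fluctuations of $\Delta$ first, and then its mean.

Let $w=\max(|m|,|\nabla U(\theta)|)$ at the start of the window. The Hessian bound gives
$$e^{-U(\theta-v)}\ge e^{-U(\theta)+v^\top\nabla U(\theta)-|v|^2/2}.$$
Integrating over $\theta$,

$$
\mathbb E\,e^{v^\top\nabla U}\le e^{|v|^2/2}.\tag{7}
$$

Minkowski's inequality, applied to the squared coordinates, now gives $\|w\|_p\le C\sqrt{pd}$.

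A stage, or part of a stage, of length $h$ multiplies $\max(|m|,|\nabla U|)$ by at most $1+h$. Its Jacobian also has norm at most $1+h$. Hence $|m|,|y|\le e^2w$ throughout the window, and every intermediate state is an $e^2$-Lipschitz function of $s_{\rm in}$. Moreover $\eta\le\min(1/2,1/N)$, so $\|X\|\le1/4$.

The first term of (2) is thus at most $C4^{-N}w^2$, which has $L^p$ norm at most $Cpd\,4^{-N}$.

Call the second term $J$, and differentiate one summand of its integrand in a unit direction of $s_{\rm in}$. The derivative can fall on one of the vectors $m,u,v$, on $\nabla^3U$, or on one of the $i+j$ factors $X$. The total is at most

$$
C(1+i+j)\,4^{-(i+j)}\big(D^{-1/2}w^2+D^{-1}w^3\big).
$$

Summing over $i,j$ and using $D\ge d$, we get $\|\nabla J\|_p\le Cp^{3/2}d/(\sqrt DN^2)$.

The measure $\bar P$ is $\kappa^{-1}$-strongly log-concave. It therefore satisfies $\|f-\mathbb Ef\|_p\le C\sqrt{\kappa p}\,\|\nabla f\|_p$ for $p\ge2$ (Aida and Stroock, 1994). Applying this to $J$ yields

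$$
\|\Delta-\mathbb E\Delta\|_p\le Cp^2\rho.\tag{8}
$$

For the mean we use reversibility, as in Beskos et al. (2013). It gives $\mathbb Ef(\Delta)=\mathbb E[f(-\Delta)e^{-\Delta}]$. Since $\tanh(x/2)\le x/2$ for $x\ge0$,

$$
0\le\mathbb E\Delta=\mathbb E[\Delta(1-e^{-\Delta});\Delta>0]\le\tfrac12\mathbb E[\Delta^2(1+e^{-\Delta});\Delta>0]=\tfrac12\operatorname{Var}\Delta+\tfrac12(\mathbb E\Delta)^2 .
$$

If $\rho\le c$, then (8) gives $\operatorname{Var}\Delta<1$ for every $\tau\le1$, so $\mathbb E\Delta$ never equals $1$. By dominated convergence $\mathbb E\Delta$ is continuous in $\tau$, and it vanishes at $\tau=0$. Hence $\mathbb E\Delta<1$, and the last display gives $\mathbb E\Delta\le\operatorname{Var}\Delta\le C\rho^2$.

Together with (8), this proves the moment bound. The rejection probability is at most $\mathbb E|\Delta|\le C\rho$. For $\rho>c$ the acceptance bound is trivial. ∎

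There are other ways to improve on leapfrog. Tuned multi-stage and processed integrators reduce the constant in the error (Blanes et al., 2014, 2021). Splittings of order $p>2$ cost $d^{1/(2p)}$ on smooth product targets (Dobson et al., 2026), which is still a power of $d$, and they need negative steps. Split HMC removes the Gaussian part of the error, but it must be given that Gaussian and integrate its flow (Beskos et al., 2011; Casas et al., 2022). The schedule (1) is the same for all targets, and its cost is logarithmic once $D\ge\kappa d^2$.

**Mixing time.** Consider the chain that stays put with probability $1/2$. Otherwise it draws a fresh momentum, runs (1) with $\tau=1/2$, and applies the MH test.

**Corollary 3.** *Let $U\in\mathcal U(\kappa,D)$, and let the initial law have density at most $W$ with respect to $\pi$. For $\varepsilon\le1/2$ put $\Lambda=\log(2\kappa W/\varepsilon)$. With*

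$$N=\big\lceil C\Lambda(\kappa d^2/D)^{1/4}+C\log(d\Lambda)\big\rceil,$$

*the chain is within $\varepsilon$ of $\pi$ in total variation after $\lceil C\kappa\Lambda\rceil$ iterations.*

The proof is in Appendix B. The total cost is $\tilde O(\kappa+\kappa(\kappa d^2/D)^{1/4})$ gradients. This improves on the $\tilde O(\kappa d^{1/4})$ of Chen and Gatmiry (2023) whenever $D\gg\kappa d$. Their bound covers a larger class of targets. So does the $d^{1/6}$ rate of smoothed Picard HMC (Chen et al., 2026), which is polynomial in the accuracy.

**Targets that are far from Gaussian.** The third derivative need not be small if it acts in few directions. Convexity is not needed either.

**Corollary 4.** *Let $U(\theta)=\frac12\theta^\top A\theta+\Phi(R\theta)$ with $e^{-U}$ integrable, where $A$ is symmetric and $R$ has $r$ orthonormal rows. Suppose $\|A\|,\|\nabla^2\Phi\|\le1/4$ and $\|\nabla^3\Phi\|\le B$. Then the schedule (1) with $\tau\le1$ is rejected with probability at most $C(Br^{3/2}N^{-2}+d\,4^{-N})$.*

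**Proof.** Define a seminorm by $[v]^2=\sum_{i\ge0}4^i|RA^iv|^2$. Then $[Av]\le[v]/2$ and $|Rv|\le[v]\le\sqrt{4/3}\,|v|$. It follows that

$$
[\nabla^2U\,v]\le[v],\qquad|\nabla^3U[u,v,v']|\le B\,[u]\,[v]\,[v'].
$$

As before, $\max([m],[\nabla U])$ grows by at most a factor $e^2$ over the window, and $[Xv]\le[v]/4$. So the integral term in (2) is at most $CBN^{-2}\max([m],[\nabla U])^3$, evaluated at $s_{\rm in}$. The quadratic form $[\cdot]^2$ has trace at most $4r/3$. By (7) and Minkowski's inequality, the cube has expectation at most $Cr^{3/2}$. The first term of (2) is bounded as in Theorem 2. ∎

**Friction and deferred tests.** In gradient-guided Monte Carlo (Horowitz, 1991), a window can replace the leapfrog step between two partial momentum refreshments. The deferred test over $K$ windows accepts with probability
$$\min\big(1,e^{-\sum_i\Delta_i}\big)\ge\prod_i\min(1,e^{-\Delta_i}).$$
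The expectation of the product is the probability that the stationary chain which tests every window accepts $K$ times in a row. By a union bound, Theorem 2 gives a deferred acceptance probability of at least $1-CK\rho$, for any friction.

## 5 No nonnegative schedule has a better exponent

Theorem 2 leaves a cost of $(d^2/D)^{1/4}$. We now show that a different choice of nonnegative steps cannot remove it.

**Theorem 5.** *Fix $\tau\in(0,1]$ and $b\in(1,2)$, and let $D=d^b$. For each $d$, take a symmetric schedule of duration $\tau$ with nonnegative steps and $N$ drifts. If its acceptance probability is at least $1/2$ for every $U\in\mathcal U(8,D)$, then*

$$N\ge(d^2/D)^{1/4-o(1)}\qquad(d\to\infty).$$

**Proof.** We use a shallow funnel, on which the dynamics reduce to five scalar variables. Constants may depend on $\tau$ and $b$. All estimates are uniform in the schedule and in the parameters $\mu,\omega$ below.

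*The targets.* Write $q=(q_1,q_\perp)$ and $d'=d-1$. Let $f(x)=\frac12x_1|x_\perp|^2\chi(|x|^2/r_0^2)$, where $\chi$ is a smooth cutoff equal to $1$ on $[0,1]$ and to $0$ beyond $2$. For a small constant $r_0$ we have $\|\nabla^2f\|\le1/2$. The third and fourth derivatives of $f$ are bounded independently of $d$. Put

$$
V(q)=\tfrac12|q|^2-\tfrac12\mu d'q_1+\mu^{-2}f(\mu q),\qquad U(\theta)=V(\omega\theta).
$$

For a small constant $c_0$, this $U$ lies in $\mathcal U(8,D)$ whenever $\mu\sqrt D\in[c_0,2c_0]$ and $\omega\in[1/2,3/4]$. Note that $\mu\sqrt d\to0$ and $\mu d\to\infty$. Set $\zeta=\sqrt D/d$, which is of order $1/(\mu d)$.

Strong convexity gives $|q|\le2|\nabla V(q)|+\mu d$, so $\mathbb E|q|^2=O(d)$ in equilibrium. By the growth bound in the proof of Theorem 2, $|q|=O_P(\sqrt d)$ along the whole window. With probability tending to one, the window therefore stays in the ball $|q|\le r_0/\mu$, where

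$$
V(q)=\tfrac12|q|^2+\tfrac12\mu q_1(|q_\perp|^2-d').
$$

For a vector field $u$, integration by parts gives
$$\mathbb E(u^\top\nabla V-\operatorname{div}u)^2=\mathbb E\big[u^\top\nabla^2V\,u+\operatorname{tr}((\nabla u)^2)\big].$$
Taking $u=(1,0)$ and $u=(0,q_\perp)$, we find that in equilibrium

$$
q_1+\tfrac12\mu(|q_\perp|^2-d')=O_P(1),\qquad(1+\mu q_1)|q_\perp|^2-d'=O_P(\sqrt d).
$$

Substitute the first relation into the second and use $\mu^2d\to0$. This gives $|q_\perp|^2-d'=O_P(\sqrt d)$, and then $q_1=O_P(1)$.

*The reduced dynamics.* Define

$$
x_1=\frac{q_1}{\mu d'},\quad x_2=\frac{m_1}{\mu d'},\quad g_{11}=\frac{|q_\perp|^2}{d'},\quad g_{12}=\frac{q_\perp^\top m_\perp}{d'},\quad g_{22}=\frac{|m_\perp|^2}{d'},
$$

and let $Z=(x_1,x_2,g_{11}-1,g_{12},g_{22}-1)$. Since $m$ is an independent standard Gaussian and $d^{-1/2}\le\zeta$, we have $Z=O_P(\zeta)$ under $\bar P$.

Let $t$ and $\tilde t$ be the elapsed drift and kick times, and let $z=\mu^2d'$. Inside the ball, the window evolves $Z$ exactly by

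$$
\begin{aligned}
dx_1&=\omega x_2\,dt, & dx_2&=-\omega\big(x_1+\tfrac12(g_{11}-1)\big)\,d\tilde t,\\
dg_{11}&=2\omega g_{12}\,dt, & dg_{22}&=-2\omega(1+zx_1)g_{12}\,d\tilde t,\\
dg_{12}&=\omega g_{22}\,dt-\omega(1+zx_1)g_{11}\,d\tilde t .
\end{aligned}\tag{9}
$$

The steps are nonnegative, so (9) runs for a total time $2\tau\le2$. At $z=0$ it is affine. By Grönwall's inequality, its solutions from $|Z|\le1$ are uniformly bounded and Lipschitz in the initial value, for all complex $z$ in a fixed disc about $0$.

Let $G(z,\omega)$ be the final value of $Z$ when it starts from $0$. Each stage is a polynomial map, so $G$ is a polynomial. We have shown that $Z_{\rm out}=G(z,\omega)+O_P(\zeta)$.

For any set $E$, the probability of proposing a point of $E$ and accepting it is at most $\bar P(E)$. Apply this to $E=\{|Z|>C\zeta\}$ with $C$ large. Since the acceptance probability is at least $1/2$, it follows that

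$$
|G(z,\omega)|\le C\zeta\qquad\text{for all }z\in[z_0,4z_0],\ \omega\in[\tfrac12,\tfrac34],\tag{10}
$$

where $z_0=c_0^2d'/D$ is of order $d^{1-b}$.

*Extrapolation.* By Lagrange interpolation, a polynomial of degree $k$ that is bounded by $1$ on a fixed interval has coefficients at most $C^{k+1}$. We use this twice.

First, truncate $G$ in $z$ at a fixed degree depending on $b$. By Cauchy's estimates, the degree can be chosen so that the remainder on $[z_0,4z_0]$ is $O(\zeta)$. Interpolating in $z/z_0$, we get $|G(0,\omega)|\le C\zeta$ from (10).

Second, Picard iteration of (9) at $z=0$ shows that the coefficient of $\omega^j$ in $G(0,\omega)$ is at most $C^j/j!$. Truncating at degree $k=\lceil2\log d/\log\log d\rceil$ leaves a remainder $O(1/d)$, and $C^k=d^{o(1)}$. Hence

$$
\text{the coefficient of }\omega^3\text{ in }G(0,\omega)\text{ has norm at most }d^{o(1)}\zeta.\tag{11}
$$

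*The cubic coefficient.* Let $z=0$ and $\ell=t-\tilde t$. Superscripts denote coefficients of powers of $\omega$. From (9),

$$
g_{12}^{(1)}=\ell,\qquad dg_{11}^{(2)}=2\ell\,dt,\qquad g_{11}^{(2)}+g_{22}^{(2)}=\ell^2 .
$$

At the end of the window, $x_2^{(3)}=-\frac12\int g_{11}^{(2)}d\tilde t$. Since $\ell$ vanishes at both ends, $\int g_{11}^{(2)}d\ell=-2\int\ell^2dt$. Therefore

$$
g_{12}^{(3)}=\int g_{22}^{(2)}dt-\int g_{11}^{(2)}d\tilde t=\int\ell^2dt-\int g_{11}^{(2)}d\ell-2\int g_{11}^{(2)}d\tilde t=3\int\ell^2dt+4x_2^{(3)} .
$$

During a drift of length $h$, the function $\ell$ has slope one, so that drift contributes at least $h^3/12$ to $\int\ell^2dt$. The $N$ drifts sum to $\tau$, which gives

$$
g_{12}^{(3)}-4x_2^{(3)}\ge\frac{\tau^3}{4N^2}.\tag{12}
$$

Comparing (11) with (12) yields $N^2\ge d^{-o(1)}\,d/\sqrt D$. ∎

Inequality (12) is a quantitative form of the order barrier for positive splittings (Sheng, 1989; Suzuki, 1991; Chin, 2006). It says that an error of order $N^{-2}$ must appear in one of two places. The term $g_{12}^{(3)}$ is already present for Gaussian targets, while $x_2^{(3)}$ acts only through the third derivative.

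Any sequence of whole leapfrog steps has $g_{11}^{(2)}=0$ at every kick, so it puts all of this error in the first place. For $N\ge2$, the schedule (1) puts all of it in the second. This is why the schedule has to advance after every half-step.

## 6 Conclusion

Once it is mirrored, the cosine schedule can be corrected exactly, and its energy error is governed by the non-Gaussian part of the target. On regular posteriors it replaces the $d^{1/4}$ cost of leapfrog by $(d^2/D)^{1/4}+\log d$. This exponent is optimal among nonnegative symmetric schedules.

Our bounds assume global control of the derivatives, and the mixing time assumes a warm start. Theorem 1 is pathwise, so it also applies to a minibatch potential that is held fixed during a window. We have not analysed changing the minibatch, or applying friction, inside a window.

## Appendix A. Calculation of the modified energy

We prove (6). Let $\varphi=\pi/n$ and $\sigma_i=\sin i\varphi$. For $0\le j\le N$, define

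$$
T_{k,j}=\prod_{i=k-j+1}^{k+j}\sigma_i,\qquad S_{k,j}=\sigma_{k-j}T_{k,j},\qquad p_j=\prod_{i=1}^j\frac{2\tan((i-\frac12)\varphi)}{\sigma_{2i}}>0 .
$$

We claim that the solution of (5) is

$$
P_k=\sum_{j=0}^Np_jT_{k,j}\lambda^j,\qquad r_k=\sum_{j=0}^{N-1}\frac{p_jS_{k,j}}{\cos((j+\frac12)\varphi)}\,\lambda^j .
$$

For $k\ge-1$ and $j>\max(k,0)$, the product $T_{k,j}$ contains $\sigma_0=0$. So does every $S_{0,j}$. The initial values are therefore correct. The sum-to-product formulas give

$$
\begin{aligned}
S_{k,j}+S_{k-1,j}&=2\sin((k-\tfrac12)\varphi)\cos((j+\tfrac12)\varphi)\,T_{k-1,j},\\
S_{k,j}-S_{k-1,j}&=2\cos((k-\tfrac12)\varphi)\sin((j+\tfrac12)\varphi)\,T_{k-1,j},\\
T_{k,j+1}-T_{k-2,j+1}&=(\sigma_{k+j}\sigma_{k+j+1}-\sigma_{k-j-1}\sigma_{k-j-2})\,T_{k-1,j}=\sigma_{2k-1}\sigma_{2j+2}\,T_{k-1,j}.
\end{aligned}
$$

The first line verifies the first recurrence in degrees below $N$. In degree $N$ both sides vanish, because $T_{k-1,N}=0$ for $1\le k\le N$. The other two lines reduce the second recurrence to $p_{j+1}\sigma_{2j+2}=2p_j\tan((j+\frac12)\varphi)$, which holds by definition. This proves the claim.

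Next, $\sigma_{N+i}=\sigma_{N+1-i}=\cos((i-\frac12)\varphi)$. Hence $S_{N,j}=\cos((j+\frac12)\varphi)\,T_{N,j}$, so $r_N$ and $P_N$ agree in degrees below $N$. The same identity shows that the coefficients of $P_N$ are

$$
b_j=p_jT_{N,j}=\prod_{i=1}^j\frac{\sigma_{2i-1}}{\sigma_{2i}} .
$$

Since $\sigma_{2i-1}=\sigma_{2(N+1-i)}$, we have $b_N=1$. Thus $P_N-r_N=\lambda^N$.

The difference $\sigma_{2i}-\sigma_{2i-1}$ has the sign of $\cos((2i-\frac12)\varphi)$. So $b_j$ first decreases and then increases, and $b_0=b_N=1$ gives $b_j\le1$.

For $j\le k<N$ we have $T_{k+1,j}/T_{k,j}=\sigma_{k+1+j}/\sigma_{k+1-j}\ge1$, because $(k+1)\varphi<\pi/2$. Thus $0\le p_jT_{k,j}\le b_j\le1$. Finally, the coefficients of $r_k$ are nonnegative, and the first recurrence in (5) bounds them by $c_k\le2$. ∎

## Appendix B. Mixing time

We prove Corollary 3 by the standard conductance argument, as used for HMC by Chen and Gatmiry (2023).

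*Nearby points have overlapping proposals.* Let $\Theta(\theta,m)$ be the proposed position, and let $t_k$ be the drift time after stage $k$. Then

$$
\theta_k=\theta+t_km-\sum_{j\le k\text{ odd}}h_j(t_k-t_j)\nabla U(\theta_j).
$$

With $\tau=1/2$ this gives $\max_k\|\partial_m\theta_k\|\le\tau/(1-\tau^2)=2/3$, and then $\|\partial_m\Theta-I/2\|\le1/6$. By the chain rule, the first derivatives of $\Theta$ are bounded by $C$ and the second derivatives by $CD^{-1/2}$.

For a unit vector $u$, put $v=(\partial_m\Theta)^{-1}\partial_\theta\Theta\,u$. Then $|v|\le C$ and $\|\nabla_mv\|_F\le C\sqrt{d/D}\le C$. For a smooth test function with $|f|\le1$, Gaussian integration by parts gives

$$
\big|u^\top\nabla_\theta\,\mathbb E_mf(\Theta)\big|=\big|\mathbb E_m[f(\Theta)(m^\top v-\operatorname{div}_mv)]\big|\le\big(\mathbb E|v|^2+\mathbb E\|\nabla_mv\|_F^2\big)^{1/2}\le C .
$$

The proposals from $\theta$ and $\theta'$ are therefore within $C|\theta-\theta'|$ in total variation.

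*Rejections are rare.* Let $p=C_1\Lambda$ for a large constant $C_1$. If the constant in the choice of $N$ is large enough, Theorem 2 gives $\|\Delta\|_p\le1/(16e)$. Hence $\bar P(|\Delta|>1/16)\le e^{-p}$. By Markov's inequality, the rejection probability from $\theta$ is at most $1/8$ on a set $\Omega$ with $\pi(\Omega^c)\le16e^{-p}$.

Let $Q$ be the corrected kernel without the lazy step. If $\theta,\theta'\in\Omega$ and $|\theta-\theta'|\le c$, then $Q(\theta,\cdot)$ and $Q(\theta',\cdot)$ are within $1/2$ in total variation.

*Conductance.* Let $s_0=\varepsilon/(2W)$, and take a set $E$ with $s_0<\pi(E)\le1/2$. Define

$$
E_1=\{\theta\in E\cap\Omega:Q(\theta,E^c)<\tfrac14\},\qquad E_2=\{\theta\in E^c\cap\Omega:Q(\theta,E)<\tfrac14\},
$$

and let $E_3=(E_1\cup E_2)^c$. The sets $E_1$ and $E_2$ are at distance at least $c$. A $\kappa^{-1}$-strongly log-concave measure satisfies
$$\pi(E_3)\ge c\kappa^{-1/2}\operatorname{dist}(E_1,E_2)\,\pi(E_1)\pi(E_2)$$
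(Cousins and Vempala, 2014). If $\pi(E_1)<\pi(E)/2$ or $\pi(E_2)<\pi(E^c)/2$, then $\pi(E_3)\ge\pi(E)/2$ directly. In all cases $\pi(E_3)\ge c\kappa^{-1/2}\pi(E)$. By reversibility and the choice of $C_1$,

$$
\int_EQ(\theta,E^c)\,d\pi\ge\tfrac18\big(\pi(E_3)-16e^{-p}\big)\ge c\kappa^{-1/2}\pi(E).
$$

The lazy chain thus has $s_0$-conductance at least $c\kappa^{-1/2}$. By Lovász and Simonovits (1993), its total variation distance from $\pi$ after $K$ iterations is at most $Ws_0+W(1-c/\kappa)^K$. This is at most $\varepsilon$ for $K\ge C\kappa\Lambda$. ∎
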